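# Minimax Estimation in Covariate Adjusted Regression with Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In covariate adjusted regression, the response and each of $p$ predictors are observed after multiplication by unknown functions of a confounder. For fixed $p$, the regression coefficients are known to be estimable at the root-$n$ rate. We determine how far this extends as $p$ grows. Assume bounded coefficients, well conditioned predictors, eighth moments, a confounder density bounded above and below, and positive distortions in a Hölder class of order $s\ge1$. For $p$ up to a constant multiple of $n/\log n$, the minimax mean squared error of a single slope has exact order $n^{-1}(1+pn^{-2s/(2s+1)})$. Uniform root-$n$ estimation is possible if and only if $p=O(n^{2s/(2s+1)})$, which is $p=O(n^{4/5})$ for twice differentiable distortions. The term growing with $p$ is present even when the regression has no error and neither the response nor the predictor of interest is distorted. Examples show that the binning estimators lose the root-$n$ rate once $p/n^{1/2}\to\infty$. The local linear estimator, with bandwidth $h\to0$ and $nh/p\to\infty$, loses it once $p\ge n^{3/4}$.

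**Keywords:** Binning; Local polynomial regression; Minimax lower bound; Multiplicative effects; Varying-coefficient models.

**Running Title:** CAR with Many Predictors

## 1. Introduction

Laboratory measurements in medical studies are often distorted by a quantity such as body mass index. Covariate adjusted regression (CAR), introduced by Şentürk and Müller (2005), models each distortion as multiplication by an unknown smooth function of this confounder. The diabetes data analyzed by Şentürk and Nguyen (2006) involve two predictors. A panel of protein concentrations may involve hundreds, and each brings an unknown function of its own.

Şentürk and Nguyen (2006) compared three procedures, based on equidistant binning (EB), nearest neighbor binning (NB) and local polynomial regression (LP). Each fits a varying coefficient model and then averages the fitted coefficients. For a fixed number $p$ of predictors and twice differentiable distortions, they obtained the rate $O_p(n^{-1/2})+O_p(h^2)$ for LP with bandwidth $h$. They observed that the smoother matters in small samples, and asked how other smoothers would perform. Since every bin or window must hold more than $p$ observations, what counts as a small sample depends on $p$. We therefore ask what any procedure can achieve for given $n$ and $p$.

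For fixed $p$, asymptotic normality was established for binning by Şentürk and Müller (2006). Cui, Guo, Lin and Zhu (2009) and Zhang and Zhou (2020) established it for methods that first calibrate each variable separately. Li, Du, Li and Fan (2014) gave sufficient conditions for the oracle property of a penalized estimator in high-dimensional CAR. We know of no earlier bound on the number of active predictors compatible with root-$n$ estimation.

The closest lower bounds concern other models. Klopp and Pensky (2015) studied the coefficient functions of a high-dimensional varying coefficient model, and their bound vanishes with the error variance. Yu, Levine and Cheng (2019) found that a fixed number of smooth additive components essentially leaves the rate for the linear coefficients unchanged.

We show that the errors in estimating the $p$ distortions add up to a noise that no procedure can remove. For twice differentiable distortions, under the conditions of the Appendix, the best possible error for one slope has order
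$$n^{-1/2}+p^{1/2}n^{-9/10}$$
when the coefficients are bounded and $p\le c_0n/\log n$. This holds even if the regression has no error, in which case $p+1$ undistorted observations in general position would determine every coefficient.

The model is described in Section 2. Section 3 gives examples in which the existing procedures fail early, and then a procedure attaining the rate above. The matching lower bound is in Section 4. All proofs are in the Appendix.

## 2. Covariate Adjusted Regression

The underlying regression is
$$Y=\gamma_0+\sum_{r=1}^p\gamma_rX_r+e. \tag{1}$$
One observes $n$ independent copies of $(U,\tilde X_1,\dots,\tilde X_p,\tilde Y)$, where
$$\tilde Y=\psi(U)Y,\qquad \tilde X_r=\phi_r(U)X_r,\qquad E\psi(U)=E\phi_r(U)=1. \tag{2}$$
The error $e$, the confounder $U$ and the vector $X=(X_1,\dots,X_p)^T$ are independent. The observed variables follow the varying coefficient model
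$$\tilde Y=\beta_0(U)+\sum_{r=1}^p\beta_r(U)\tilde X_r+\epsilon, \tag{3}$$
with $\beta_0=\gamma_0\psi$, $\beta_r=\gamma_r\psi/\phi_r$ and $\epsilon=\psi(U)e$. If $EX_r\neq0$, then
$$\gamma_r=E\{\beta_r(U)\tilde X_r\}/E\tilde X_r. \tag{4}$$

Fix a smoothness $s\ge1$ and a constant $M\ge3$. Let $\mathcal P(p,\sigma)$ be the class of models (1)–(2) that satisfy Conditions C1–C5 of the Appendix, with $\mathrm{var}(e)\le\sigma^2$ and $|\gamma_r|\le1$ for $0\le r\le p$. The predictors may be correlated, and all distributions are unknown. The case $s=2$ corresponds to the smoothness assumed by Şentürk and Nguyen (2006).

Write $\gamma=(\gamma_1,\dots,\gamma_p)^T$ and
$$\rho=n^{-s/(2s+1)},$$
which is the usual rate for estimating one distortion. Euclidean and operator norms are denoted by $\|\cdot\|$, and $L^k$ norms of random variables by $\|\cdot\|_k$. The coordinatewise product is denoted by $\circ$. Positive constants $c,C,c_0,n_0$ depend only on $s$ and $M$, and on the kernel where one is used.

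## 3. Estimation Procedures

In the examples of Sections 3.1 and 3.2, $U$ is uniform on $[0,1]$, the $X_r$ are independent $\mathrm N(1,1)$, $e=0$, all $\phi_r\equiv1$, and $\log^2n\le p<n$. Both examples belong to $\mathcal P(p,0)$ for every $s$.

### 3.1. Estimation via binning

EB and NB use the confounder values to divide the sample into bins of sizes $L_j\ge p+1$. Let $\hat\beta_{1j}$ be the least squares coefficient of $\tilde X_1$ in bin $j$. Let $\bar X_{1j}$ and $\bar X_1$ be the means of $\tilde X_1$ in that bin and in the whole sample. The sample version of (4) is
$$\hat\gamma_{1,B}=(n\bar X_1)^{-1}\sum_jL_j\hat\beta_{1j}\bar X_{1j}.$$

**Proposition 1.** *Let $\psi(u)=1/2+u$ and $Y=X_2+\dots+X_p$. For $n\ge n_0$ and any bins that are determined by the confounder values and have $L_j\ge p+1$,*
$$P\big(|\hat\gamma_{1,B}-\gamma_1|\ge cp^2n^{-3/2}\big)\ge c.$$

Thus no such choice of bins gives the root-$n$ rate when $p/n^{1/2}\to\infty$.

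### 3.2. Estimation via local polynomial regression

LP fits (3) by local linear least squares with bandwidth $h$ and kernel $K$, and sets
$$\hat\gamma_{1,LP}=\sum_i\hat\beta_1(U_i)\tilde X_{1i}\Big/\sum_i\tilde X_{1i}.$$
We take $K$ to be a bounded symmetric density with compact support and variance $\mu_2$. Each local fit has $2(p+1)$ parameters, so $nh$ must be at least of order $p$. We assume slightly more.

**Proposition 2.** *Let $\psi(u)=2/3+u^2$ and $Y=X_1-1$. For nonrandom bandwidths with $h\to0$ and $nh/p\to\infty$,*
$$\hat\gamma_{1,LP}-\gamma_1=\{\mu_2+o_p(1)\}h^2+O_p(n^{-1/2}).$$

None of these bandwidths gives the root-$n$ rate when $p\ge n^{3/4}$.

### 3.3. Estimation via double calibration

The third procedure, double calibration (DC), never fits (3). It estimates each predictor's distortion twice: at the optimal resolution to form a regressor, and at a finer resolution to form an instrument.

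Several ingredients are borrowed. Calibration by absolute means is due to Delaigle, Hall and Zhou (2016), following Cui et al. (2009). Undersmoothing on separate subsamples is used by Newey and Robins (2018), and differencing of neighbors by Yatchew (1997). Averaged stochastic approximation is studied by Polyak and Juditsky (1992).

Write $V_0=Y$, $\phi_0=\psi$, $V_r=X_r$ for $r\ge1$, and $\tilde V_r=\phi_r(U)V_r$. With $N=3\lfloor n/21\rfloor$, take disjoint subsamples $\mathcal S_1,\dots,\mathcal S_4$ of size $N$ and a reserve of size $3N$. Any fit or ratio that is undefined is set to 1.

*Calibration.* Divide $[0,1]$ into $\lceil n^{1/(2s+1)}\rceil$ equidistant bins. Using $\mathcal S_1$, regress $|\tilde V_r|$ on a polynomial in $U$ of degree $q=\lceil s\rceil-1$ in each bin. Divide the fit by the mean of $|\tilde V_r|$ over $\mathcal S_1$, and truncate the result to $[1/(2M),2M]$. This gives $\hat\phi_r$. Obtain $\check\phi_r$ from $\mathcal S_2$ in the same way, with $\lceil n^{1/2}\rceil$ bins and degree zero.

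*Pairing.* Divide $[0,1]$ into $\lceil n/\log^2n\rceil$ equidistant cells. For $i=1,\dots,N$, pair the $i$th member of $\mathcal S_3$ with the first unused member of the reserve in the same cell. Marking the partner by a prime, put
$$y_i=\frac{\tilde Y_i-\tilde Y_i'}{\sqrt2\,\hat\phi_0(U_i)},\qquad x_{ri}=\frac{\tilde X_{ri}-\tilde X_{ri}'}{\sqrt2\,\hat\phi_r(U_i)},\qquad z_{ri}=\frac{\tilde X_{ri}-\tilde X_{ri}'}{\sqrt2\,\check\phi_r(U_i)}.$$
These are set to zero if no partner is left. Let $x_i,z_i\in\mathbb R^p$ be the resulting vectors.

*Regression.* With $\eta=6M(\log n)/N$ and $\theta^{(0)}=0$, compute
$$\theta^{(i)}=\theta^{(i-1)}+\eta z_i\{y_i-x_i^T\theta^{(i-1)}\},\qquad i=1,\dots,N.$$
Let $\bar\theta$ be the average of $\theta^{(i)}$ over $2N/3<i\le N$.

*Normalization.* Set
$$\hat\nu_r=\frac{\sum_{i\in\mathcal S_4}|\tilde V_{ri}|/\hat\phi_r(U_i)}{\sum_{i\in\mathcal S_4}|\tilde V_{ri}|},\qquad \hat\gamma_{r,DC}=\bar\theta_r\,\hat\nu_r/\hat\nu_0.$$

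**Theorem 1.** *There are constants $c_0,n_0,C$ with the following property. If C1–C5 hold, $n\ge n_0$ and $p\le c_0n/\log n$, then there is an event $\mathcal E$ with $P(\mathcal E)\ge1-C/n$ such that, for $r=1,\dots,p$,*
$$E\{(\hat\gamma_{r,DC}-\gamma_r)^21_{\mathcal E}\}\le\frac Cn\big\{\sigma^2+\gamma_r^2+\rho^2(\gamma_0^2+\|\gamma\|^2)\big\}.$$

## 4. Lower Bounds

The term $\rho^2\|\gamma\|^2$ in Theorem 1 is the variance that the calibration errors add to the regression. One might hope to remove it, since the response also carries information about the distortions. The next theorem shows that this cannot be done once $p\rho^2$ is large.

Let $\mathcal V(p)$ be the class of models (3) in which $\epsilon=0$, $U$ is uniform, the $\tilde X_r$ are independent $\mathrm N(1,1)$ and independent of $U$, and each $\beta_r$ lies in the Hölder class $\mathcal H$ of Condition C2. Total variation distance is denoted by $\mathrm{TV}$.

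**Theorem 2.** *There are a constant $C\ge1$ and a sequence $\epsilon_n\to0$, depending only on $s$, such that the following hold for $\log^2n\le p\le n$.*

*(a) For each $t\in[0,1]$ there is a mixture $P_t$ of $n$-sample distributions from $\mathcal P(p,0)$, all with $\gamma_1=t$, such that*
$$\mathrm{TV}(P_0,P_t)\le\epsilon_n+Ct/\delta,\qquad \delta=(p/n)^{1/2}\min\{p/n,\;n^{-1/(2s+1)}\}^{s}. \tag{5}$$
*In these models $U$ is uniform, $\psi\equiv\phi_1\equiv1$, and the predictors are independent and normal with means in $[4/5,4/3]$.*

*(b) For each $t\in[0,1]$ there is a mixture $P_t$ of $n$-sample distributions from $\mathcal V(p)$, all with $\beta_1\equiv t$, such that the inequality in (5) holds with $\delta=(p/n)^{s+1/2}$.*

The proof perturbs each distortion on intervals holding fewer than $p$ observations. There are then enough unknown perturbations to imitate the effect of $X_1$ exactly, at all $n$ data points. If the intervals are also shorter than $n^{-1/(2s+1)}$, the observed predictors cannot expose the imitation.

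Part (a) also limits significance testing. A test of $\gamma_1=0$ has worst-case power at $\gamma_1=t$ exceeding its level by at most $\epsilon_n+Ct/\delta$. For estimation, the bounds match.

**Theorem 3.** *Let $0\le\sigma\le1$. For $n\ge n_0$ and $1\le p\le c_0n/\log n$,*
$$\frac cn(1+p\rho^2)\le\inf_{\hat\gamma_1}\sup_{\mathcal P(p,\sigma)}E(\hat\gamma_1-\gamma_1)^2\le\frac Cn(1+p\rho^2). \tag{6}$$
*For an arbitrary sequence $p=p_n$, an estimator with $\hat\gamma_1-\gamma_1=O_p(n^{-1/2})$ uniformly over $\mathcal P(p,\sigma)$ exists if and only if $p=O(n^{2s/(2s+1)})$.*

## 5. Discussion

For twice differentiable distortions, the question of Şentürk and Nguyen (2006) about better smoothers has a two-part answer in terms of rates. First, the existing procedures can be improved. They fail by $p\gg n^{1/2}$ and $p\ge n^{3/4}$ in the settings of Propositions 1 and 2, whereas root-$n$ estimation is possible up to order $n^{4/5}$ and no further.

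Second, beyond that boundary the reduction to (3) itself loses information. In $\mathcal V(p)$, the functional (4) with $r=1$ equals $t$ when $\beta_1\equiv t$. By Theorem 2(b), every estimator of it has worst-case error at least of order $(p/n)^{5/2}$. A guarantee that uses only (3), (4) and the smoothness of the $\beta_r$ can therefore be no better, whatever the smoother. At $p=n^{9/10}$ this error is $n^{-1/4}$, while DC attains $n^{-9/20}$ in CAR.

Only the active predictors count. If at most $k$ slopes are nonzero, with $1\le k\le p\le c_0n/\log n$, then (6) holds with $k$ in place of $p$. This follows because $\|\gamma\|^2\le k$ in Theorem 1, and because independent predictors with zero coefficients can be appended in the lower bounds.

We have not determined sharp constants, the rate for the intercept, or the exact rate for $p>c_0n/\log n$. DC requires knowledge of $s$ and $M$ and was designed to establish the rate. Its small sample behavior has not been studied.

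## Appendix

### Technical Conditions

**C1.** $U$ has a density $f$ on $[0,1]$ with $1/M\le f\le M$.

**C2.** The functions $\psi,\phi_1,\dots,\phi_p$ satisfy (2), are at least $1/M$, and belong to $\mathcal H$. With $q=\lceil s\rceil-1$, the class $\mathcal H$ consists of the functions $g$ with $|g^{(l)}|\le M$ for $0\le l\le q$ and $|g^{(q)}(u)-g^{(q)}(v)|\le M|u-v|^{s-q}$.

**C3.** $|EX_r|\le M$, the eigenvalues of $\Sigma=\mathrm{cov}(X)$ are at least $1/M$, and $\|w^T(X-EX)\|_8\le M\|w\|$ for all $w\in\mathbb R^p$.

**C4.** $Ee=0$, $Ee^2\le\sigma^2$ and $\|e\|_8\le M\|e\|_2$.

**C5.** $e$, $U$ and the vector $X$ are mutually independent.

In particular $\|\Sigma\|\le M^2$, and the distortions are Lipschitz with constant $M$. Two lemmas are needed. The first is Theorem II.13 of Davidson and Szarek (2001).

**Lemma 1.** *Consider an $n_1\times n_2$ matrix of independent standard normal entries, with $n_1\le n_2$, and let $x>0$. Its smallest singular value is at least $\sqrt{n_2}-\sqrt{n_1}-x$ with probability at least $1-e^{-x^2/2}$. Its largest singular value is at most $\sqrt{n_2}+\sqrt{n_1}+x$ with probability at least $1-e^{-x^2/2}$.*

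**Lemma 2.** *Assume C1–C5 and $E|Y|>0$. Let $a_r=\phi_r/\hat\phi_r$ and $b_r=\phi_r/\check\phi_r$. For $0\le r\le p$, $u\in[0,1]$ and every nonrandom square integrable $g$,*
$$\|a_r(u)-1\|_8\le C\rho,\qquad \|b_r(u)-1\|_8\le Cn^{-1/4}, \tag{7}$$
$$E\Big\{\int(b_r-1)gf\Big\}^2\le\frac Cn\int g^2f. \tag{8}$$

*Proof.* Conditions C3–C5 give $\|V_r\|_8\le C\|V_r\|_2$. For $r=0$, this uses $EY^2=(EY)^2+\gamma^T\Sigma\gamma+Ee^2$. Hölder's inequality then gives $\|V_r\|_8\le CE|V_r|$. By scale invariance we may take $E|V_r|=1$, so that $E(|\tilde V_r|\mid U)=\phi_r(U)$.

Consider either calibration. Let $h$ be the bin length, $T(u)$ the fit and $\bar T$ the subsample mean. By C1 and Bernstein's inequality, the confounder values have two properties outside an event of probability $Ch^{-1}e^{-cnh}$. Every bin holds at most $Cnh$ points, and the Gram matrix of the monomials rescaled to each bin has smallest eigenvalue at least $cnh$. Since $a_r,b_r$ are bounded and $nh\ge c\sqrt n$, the exceptional event can be ignored.

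Given such confounder values, $T(u)$ is a linear combination of the $|\tilde V_{ri}|$ in the bin of $u$. Its weights are bounded by $C/(nh)$ and reproduce polynomials of the fitted degree. Its bias is therefore at most $Ch^s$ for the first calibration and $Ch$ for the second. By the Marcinkiewicz–Zygmund inequality, its centered $L^8$ norm is at most $C(nh)^{-1/2}$. Unconditionally, $\|\bar T-1\|_8\le Cn^{-1/2}$. The truncated ratio differs from $\phi_r(u)$ by at most $C\{|T(u)-\phi_r(u)|+|\bar T-1|\}$, which proves (7).

For the second calibration,
$$\Big|b_r(u)-1+\frac{T(u)-\phi_r(u)}{\phi_r(u)}\Big|\le C\big[\{T(u)-\phi_r(u)\}^2+|\bar T-1|\big].$$
When both deviations are below a small constant, there is no truncation and this is Taylor's expansion. Otherwise it follows from the boundedness of $b_r$. The right side has $L^2$ norm at most $Cn^{-1/2}$, so its contribution satisfies (8) by Minkowski's inequality.

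It remains to treat $\int(T-\phi_r)gf/\phi_r$. Its conditional mean is at most $Cn^{-1/2}\int|g|f$ in absolute value. The fits in different bins $I$ are conditionally independent, so its conditional variance is at most
$$C(nh)^{-1}\sum_I\Big(\int_I|g|f\Big)^2\le Cn^{-1}\int g^2f.\qquad\square$$

### Proof of Theorem 1

If $Y=0$ almost surely, then $\gamma_r=\hat\gamma_{r,DC}=0$. Assume therefore that $E|Y|>0$.

*Step 1: the effect of calibration.* Let $a=(a_1,\dots,a_p)^T$ and $b=(b_1,\dots,b_p)^T$. Define
$$\nu_r=\int a_rf,\qquad \theta_r^*=\gamma_r\nu_0/\nu_r,\qquad d(u)=a_0(u)\gamma-a(u)\circ\theta^*,$$
$$H=\int\mathrm{diag}(b)\,\Sigma\,\mathrm{diag}(a)f,\qquad B=\int b\circ(\Sigma d)f.$$
Since $\phi_rf$ is a density, $\nu_r\in[1/(2M),2M]$. Hence
$$|d_r|\le C|\gamma_r|\big(|a_0-1|+|a_r-1|+|\nu_0-1|+|\nu_r-1|\big),$$
and (7) gives $E\int\|d\|^2f\le C\rho^2\|\gamma\|^2$.

The choice of $\theta^*$ makes $\int df=0$, so $B_r=\int(b_r-1)(\Sigma d)_rf$. The function $d$ depends only on $\mathcal S_1$, and $b$ only on $\mathcal S_2$. Applying (8) conditionally on $\mathcal S_1$ and summing over $r$ gives $nE\|B\|^2\le C\rho^2\|\gamma\|^2$. Put
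$$\Lambda=\sigma+|\gamma_0|+\|\gamma\|,\qquad \tau^2=\sigma^2+\rho^2\Lambda^2+\int\|d\|^2f+n\|B\|^2.$$
We have shown that
$$E\tau^2\le C(\sigma^2+\rho^2\Lambda^2). \tag{9}$$

Let $\mathcal E_1$ be the event that $\int(a_r-1)^2f$ and $\int(b_r-1)^2f$ are at most $c_1^2$ for all $1\le r\le p$. By (7) and the inequalities of Jensen and Markov, $P(\mathcal E_1^c)\le Cpn^{-2}\le C/n$. On $\mathcal E_1$, for unit vectors $w,w'$,
$$|w^T(H-\Sigma)w'|\le C\int\{\|(b-1)\circ w\|+\|(a-1)\circ w'\|\}f\le Cc_1.$$
Fix $c_1$ so small that, on $\mathcal E_1$,
$$w^THw\ge\lambda\|w\|^2\ \text{ for all }w,\qquad \|H\|\le C,\qquad\text{where }\lambda=1/(2M). \tag{10}$$

Each pairing cell has probability $\pi\ge c(\log^2n)/n$. By Chernoff's bound, it holds at most $2N\pi$ members of $\mathcal S_3$ and at least $2N\pi$ members of the reserve, except with probability $2e^{-c\log^2n}$. Thus the event $\mathcal E_2$ that all partners are found has probability at least $1-C/n$. Set $\mathcal E=\mathcal E_1\cap\mathcal E_2$. For the analysis, replace any missing partner by a fictitious observation with the same confounder value and a fresh copy of $(X,e)$. This changes nothing on $\mathcal E$.

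*Step 2: one pair.* Let $\mathcal F_i$ be generated by $\mathcal S_1$, $\mathcal S_2$, the confounder values of the reserve and the first $i$ pairs. Given $\mathcal F_{i-1}$, the variable $U_i$ has density $f$ and determines $U_i'$. Pairing uses only confounder values. Hence, given $\mathcal F_{i-1}$ and $U_i$, the vectors $(X_i,e_i)$ and $(X_i',e_i')$ are independent copies of $(X,e)$.

Drop the index $i$. Let $\ell=(\log^2n)/n$ and $\kappa_r=1-\phi_r(U')/\phi_r(U)$, so that $|\kappa_r|\le M^2\ell$. Put $\Delta=(X-X')/\sqrt2$ and $\zeta_r=\kappa_rX_r'/\sqrt2$. With all functions evaluated at $U$,
$$x=a\circ(\Delta+\zeta),\qquad z=b\circ(\Delta+\zeta),$$
$$R:=y-x^T\theta^*=d^T\Delta+a_0(e-e')/\sqrt2+\omega,\qquad \omega=a_0\kappa_0Y'/\sqrt2-(a\circ\theta^*)^T\zeta.$$
Given $\mathcal F_{i-1}$ and $U$, the following hold for every unit vector $w$.

- $w^T\Delta$ has mean zero and $L^4$ norm $O(1)$, and $\Delta$ has covariance $\Sigma$.
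- $w^T\zeta$ has mean $O(\ell\sqrt p)$ and centered $L^4$ norm $O(\ell)$.
- $\omega$ has mean $O(\ell\sqrt p\,\Lambda)$ and centered $L^4$ norm $O(\ell\Lambda)$.
- $e-e'$ has mean zero and is independent of $z$.

Also $\|d\|\le C\Lambda$. On multiplying out and averaging over $U$,
$$\|E(zx^T\mid\mathcal F_{i-1})-H\|\le C(\ell+p\ell^2),\qquad \|E(zR\mid\mathcal F_{i-1})-B\|\le C(\ell+p\ell^2)\Lambda. \tag{11}$$
Since $p\le n$ and $\rho\sqrt n$ is a positive power of $n$, we have $\ell+p\ell^2\le C\rho n^{-1/2}\le C\rho^2$. The Cauchy–Schwarz inequality now gives, for $\mathcal F_{i-1}$-measurable $v$,
$$E\{(w^Tz)^2(R-x^Tv)^2\mid\mathcal F_{i-1}\}\le C(\tau^2+\|v\|^2). \tag{12}$$

*Step 3: the recursion.* Work on $\mathcal E_1$, and write $E_0$ for expectation given $\mathcal F_0$. The error $v_i=\theta^{(i)}-\theta^*$ satisfies
$$v_i=v_{i-1}+\eta z_i(R_i-x_i^Tv_{i-1})=(I-\eta H)v_{i-1}+\eta(m_i+\varepsilon_i),$$
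where $m_i$ is $\mathcal F_{i-1}$-measurable and $\varepsilon_i$ is a martingale difference. By (11) and (12),
$$\|m_i\|\le Cn^{-1/2}(\tau+\|v_{i-1}\|),\qquad \|E(\varepsilon_i\varepsilon_i^T\mid\mathcal F_{i-1})\|\le C(\tau^2+\|v_{i-1}\|^2). \tag{13}$$
Using (10), and summing (12) over $p$ coordinates,
$$E(\|v_i\|^2\mid\mathcal F_{i-1})\le(1-2\eta\lambda)\|v_{i-1}\|^2+C\eta(n^{-1/2}+\eta p)(\tau^2+\|v_{i-1}\|^2).$$
For small $c_0$ and large $n$, the right side is at most $(1-\eta\lambda)\|v_{i-1}\|^2+\eta\lambda\tau^2$. Because $\eta\lambda N/3=\log n$,
$$E_0\|v_i\|^2\le n^{-1}\|\theta^*\|^2+\tau^2\le C\tau^2,\qquad i\ge N/3. \tag{14}$$

By (10), $\|I-\eta H\|\le1-\eta\lambda/2$ for large $n$. Solving the recursion from time $N/3$ and averaging gives
$$\bar\theta-\theta^*=Q_0v_{N/3}+\sum_{N/3<j\le N}Q_j(m_j+\varepsilon_j).$$
The matrices are $\mathcal F_0$-measurable, with $\|Q_0\|\le(1-\eta\lambda/2)^{N/3}\le n^{-1/2}$ and $\|Q_j\|\le6/(\lambda N)$. Take the $r$th coordinate. Use Minkowski's inequality for the terms in $m_j$ and orthogonality for those in $\varepsilon_j$. Then (13) and (14) give
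$$E_0(\bar\theta_r-\theta_r^*)^2\le C\tau^2/n. \tag{15}$$

*Step 4: normalization.* Divide the numerator and denominator of $\hat\nu_r$ by $NE|V_r|$, and call the results $A_1$ and $A_2$. Given $\mathcal S_1$, they have means $\nu_r$ and $1$, and variances at most $C/n$. Since $A_1=\hat\nu_rA_2$ and $\hat\nu_r\in[1/(2M),2M]$, we have $|\hat\nu_r-\nu_r|\le|A_1-\nu_r|+2M|A_2-1|$. Thus $E(\hat\nu_r-\nu_r)^2\le C/n$. Finally,
$$|\hat\gamma_{r,DC}-\gamma_r|\le C|\bar\theta_r-\theta_r^*|+C|\gamma_r|(|\hat\nu_r-\nu_r|+|\hat\nu_0-\nu_0|),$$
and the theorem follows from (9) and (15). $\square$

### Proof of Theorem 2

We use the score of a smooth prior, as in the van Trees inequality (Gill and Levit (1995)), along a direction that depends on the data.

*Step 1: the mixtures for (a).* Let $k=p-1$ and
$$m=\big\lceil\max\{32n/k,\;n^{1/(2s+1)}\}\big\rceil,\qquad \alpha=\alpha_0m^{-s},$$
where $\alpha_0\le1/8$ is a small constant. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and is supported in $(-1,1)$. Put $\chi_j(u)=\chi(mu-j)$ for $j=0,\dots,m$. At each $u\in[0,1]$, at most two of these functions are nonzero and at least one equals 1.

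Let $\xi_{rj}$, for $2\le r\le p$ and $0\le j\le m$, be independent with density proportional to $(1-x^2)_+^4$. Define
$$g_r(u)=1+\alpha\sum_j\xi_{rj}\chi_j(u),\qquad c_r=\int_0^1\frac{du}{g_r(u)}.$$
Then $g_r\in[3/4,5/4]$ and $c_r\in[4/5,4/3]$. Let $U$ be uniform, $Z\sim\mathrm N(0,1)$ and $W_r\sim\mathrm N(1,1)$, all independent of each other and of $\xi$. Given $\xi$, take $e=0$, $\psi\equiv\phi_1\equiv1$, $X_1=1+Z$, $\gamma_1=t$, $\gamma_0=-t$, and
$$X_r=c_rW_r,\qquad \phi_r=\frac1{c_rg_r},\qquad \gamma_r=\frac1{2c_r},\qquad 2\le r\le p.$$

For $0\le l\le q+1$, the $l$th derivative of $1/g_r-1$ is bounded by $C\alpha m^l$. Hence
$$|\phi_r^{(q)}(u)-\phi_r^{(q)}(v)|\le C\alpha m^q\min(1,m|u-v|)\le C\alpha_0|u-v|^{s-q}.$$
Moreover $E\phi_r(U)=1$ and $\phi_r\in[3/5,5/3]$, so C2 holds for small $\alpha_0$. Condition C3 holds because $c_r^2>1/3$ and $(4/3)\|Z\|_8<3$. Thus each model lies in $\mathcal P(p,0)$. Let $P_t$ be the law of $n$ observations, averaged over $\xi$.

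For $r\ge2$ we have $\tilde X_r=W_r/g_r(U)$ and $\gamma_rX_r=g_r(U)\tilde X_r/2$. Let $D$ be the $n\times k(m+1)$ matrix with entries $D_{i,(r,j)}=\chi_j(U_i)\tilde X_{ri}$. Then
$$\tilde Y_i=tZ_i+\frac12\sum_{r\ge2}\tilde X_{ri}+\frac\alpha2(D\xi)_i. \tag{16}$$
Write $\mathbf U=(U_i)$, $\mathbf Z=(Z_i)$, $\tilde{\mathbf X}=(\tilde X_{ri})_{r\ge2,\,i\le n}$ and $O=(\mathbf U,\mathbf Z,\tilde{\mathbf X})$. The data consist of $O$ and the responses (16). The law of $(O,\xi)$ does not depend on $t$.

*Step 2: the matrix $D$.* Let $n_j$ be the number of $i$ with $\chi_j(U_i)\ne0$, and let $\mathcal A=\{\max_jn_j\le4n/m\}$. Chernoff's bound gives $P(\mathcal A^c)\le(m+1)e^{-2n/(3m)}$. On $\mathcal A$,
$$n_j\le k/8,\qquad \alpha^2n_j\le1. \tag{17}$$

Let $T_j$ be the $n_j\times k$ matrix of the $\tilde X_{ri}$ with $\chi_j(U_i)\ne0$. Given $(\mathbf U,\xi)$, its entries are independent normal variables with variances above $1/4$. It therefore has the law of $A+G/2$, where $G$ is a standard Gaussian matrix independent of $A$. Choose a $k\times(k-n_j)$ matrix $\Pi$, depending only on $A$, with orthonormal columns and $A\Pi=0$. Then
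$$T_jT_j^T\succeq\tfrac14(G\Pi)(G\Pi)^T,$$
and $G\Pi$ is again standard Gaussian. Since $\sqrt{7/8}-\sqrt{1/8}>0.58$, Lemma 1 shows that, on $\mathcal A$, $T_jT_j^T\succeq(k/16)I$ with conditional probability at least $1-e^{-k/400}$.

If this holds for all $j$, then for every $y\in\mathbb R^n$,
$$\|D^Ty\|^2\ge\frac k{16}\sum_j\sum_i\chi_j(U_i)^2y_i^2\ge\frac k{16}\|y\|^2.$$
Define $\mathcal B=\mathcal A\cap\{DD^T\succeq(k/16)I\}$, an event determined by $(\mathbf U,\tilde{\mathbf X})$. Both $k$ and $n/m$ are at least $c\log^2n$, so $P(\mathcal B^c)\le\epsilon_n:=Cne^{-c\log^2n}$.

*Step 3: absorbing the effect of $X_1$.* Put
$$v=\frac2\alpha D^T(DD^T)^{-1}\mathbf Z\ \text{ on }\mathcal B,\qquad v=0\ \text{ otherwise}.$$
This is a function of $O$. On $\mathcal B$, the right side of (16) takes the same value at $(t,\xi)$ as at $(0,\xi+tv)$. Applying a common map cannot increase total variation, so
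$$\mathrm{TV}(P_0,P_t)\le\epsilon_n+\mathrm{TV}\{\mathcal L(O,\xi),\mathcal L(O,\xi+tv)\}.$$

Given $(\mathbf U,\mathbf Z)$, the pair $(\xi,\tilde{\mathbf X})$ has density
$$F(\xi,x)\propto\prod_{r\ge2}\Big[\prod_j(1-\xi_{rj}^2)_+^4\prod_ig_r(U_i)\,e^{-\{g_r(U_i)x_{ri}-1\}^2/2}\Big].$$
This is continuously differentiable in $\xi$ on the whole space. The shifted pair has density $F(\xi-tv,x)$. For fixed $x$, the vector $v$ does not depend on $\xi$, so
$$\int|F(\xi-tv,x)-F(\xi,x)|\,d\xi\le t\int|v^T\nabla_\xi F(\xi,x)|\,d\xi.$$
With $S=\nabla_\xi\log F$, it follows that
$$\mathrm{TV}(P_0,P_t)\le\epsilon_n+\tfrac t2E|v^TS|. \tag{18}$$

*Step 4: the cost of the shift.* The vector $\mathbf Z$ is standard normal and independent of $(\mathbf U,\tilde{\mathbf X},\xi)$. Therefore
$$E(v^TS)^2=\frac4{\alpha^2}E\{\|(DD^T)^{-1}DS\|^21_{\mathcal B}\}\le\frac C{\alpha^2k^2}E\{\|DS\|^21_{\mathcal A}\}. \tag{19}$$
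Direct differentiation gives
$$S_{rj}=-\frac{8\xi_{rj}}{1-\xi_{rj}^2}+\alpha\sum_i\frac{\chi_j(U_i)}{g_r(U_i)}\{1-W_{ri}(W_{ri}-1)\}.$$
The first term has a finite fourth moment under the prior. Given $(\mathbf U,\xi)$, the sum has $n_j$ independent centered terms with bounded fourth moments. By (17), $E(S_{rj}^4\mid\mathbf U)\le C$ on $\mathcal A$.

Now
$$(DS)_i=\sum_{r\ge2}\Big\{\tilde X_{ri}\sum_j\chi_j(U_i)S_{rj}\Big\}.$$
Given $\mathbf U$, the $k$ terms in braces are independent. They are centered, because $\int\nabla_\xi F(\xi,x)\,d\xi=0$ for every $x$. On $\mathcal A$ their second moments are at most $C$, by the Cauchy–Schwarz inequality and because at most two values of $j$ contribute. Hence $E\{\|DS\|^21_{\mathcal A}\}\le Cnk$. By (18) and (19),
$$\mathrm{TV}(P_0,P_t)\le\epsilon_n+Ct\alpha^{-1}(n/k)^{1/2},$$
which is (5).

*Step 5: part (b).* Take $m=\lceil32n/k\rceil$, and define $\alpha$ and $g_r$ as before. Put $\tilde X_1=1+Z$, $\beta_1\equiv t$ and $\beta_0\equiv-t$. For $r\ge2$, put $\tilde X_r=W_r$ and $\beta_r=g_r/2$. These models belong to $\mathcal V(p)$ and satisfy (16).

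The law of $\tilde{\mathbf X}$ no longer depends on $\xi$, so $S_{rj}$ consists of its first term only. The second inequality in (17) was used only to bound the other term. Steps 2–4 therefore apply, now with $\alpha$ of order $(p/n)^s$. $\square$

### Proof of Theorem 3

The upper bound follows from Theorem 1 on truncating $\hat\gamma_{1,DC}$ to $[-1,1]$.

For the lower bound we use Le Cam's argument. Suppose two mixtures have slopes differing by $t$ and total variation distance at most $1/2$. Then every estimator errs by at least $t/2$, with probability at least $1/4$, in some model.

If $n^{2s/(2s+1)}\le p\le n$, apply Theorem 2(a) with $t=\delta/(4C)$. Here $\delta^2=p\rho^2/n$, so the risk is at least $cp\rho^2/n$.

For the term $1/n$, take $U$ uniform, independent $\mathrm N(1,1)$ predictors, $Y=X_1$ and $\phi_1(u)=1/2+u$, with no other distortion. In a second model, give $U$ the density $1+n^{-1/2}(u-1/2)$. With $\kappa=1+n^{-1/2}/12$, replace $(X_1,\phi_1,\gamma_1)$ by $(\kappa X_1,\phi_1/\kappa,1/\kappa)$. Both models lie in $\mathcal P(p,0)$ and have the same conditional law of the data given $U$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/12$, so their total variation distance is below $1/2$. The slopes differ by at least $n^{-1/2}/13$. This proves (6).

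Sufficiency in the last assertion follows from (6). For necessity, suppose $p\rho^2\to\infty$ along a subsequence. Apply Theorem 2(a) with $\min(p,n)$ predictors, appending independent undistorted $\mathrm N(1,1)$ predictors with zero coefficients if $p>n$. Then $\sqrt n\,\delta\to\infty$ along the subsequence, and Le Cam's argument excludes the root-$n$ rate. $\square$

### Proof of Proposition 1

Condition on the confounder values. Fix bin $j$, write $L=L_j$ and $k=p-1$, and let $t_j\in\mathbb R^L$ be its vector of centered confounder values. The vector of undistorted responses is $k\mathbf 1+\sqrt k\,G$, with $G$ standard normal.

Let $y$ be the residual of the observed responses after projection on $(\mathbf 1,G)$. It equals the residual of $kt_j+\sqrt k\,t_j\circ G$. The projection of $t_j$ has mean squared norm $\|t_j\|^2/(L-1)$, and $E\|t_j\circ G\|^2=\|t_j\|^2$. Hence $\|y\|\ge k\|t_j\|/2$ with probability at least $1-C/p$.

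After centering and an orthogonal change of $X_2,\dots,X_p$, the regressors are $\mathbf 1$, $G$, $X_1-1$ and $p-2$ further independent standard normal vectors. Express these in an orthonormal basis of the complement of $(\mathbf 1,G)$. Then $\hat\beta_{1j}$ is the first coordinate of $(A^TA)^{-1}A^Ty$. Here, given $G$, the matrix $A$ is $(L-2)\times k$, standard Gaussian and independent of $\bar X_{1j}$.

This coefficient vector is spherically symmetric. Its norm is at least $\|A^Ty\|/\|A\|^2$. Since $\|A^Ty\|^2/\|y\|^2$ is chi-squared with $k$ degrees of freedom, Lemma 1 shows that the norm exceeds $c\sqrt k\,\|y\|/L$ with probability at least $1/2$. Also $P(\bar X_{1j}\ge1)=1/2$. Thus the variables $J_j=L_j\hat\beta_{1j}\bar X_{1j}$ are independent and symmetric, and
$$P(|J_j|\ge cp\|t_j\|)\ge c.$$
The average of the indicators of these events, with weights proportional to $\|t_j\|^2$, exceeds $c/2$ with probability at least $c/2$. Applying the Paley–Zygmund inequality to the signs of the $J_j$ gives
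$$P\Big\{\Big(\sum_jJ_j\Big)^2\ge cp^2\sum_j\|t_j\|^2\Big\}\ge c.$$

By Chernoff's bound, with probability tending to one no interval of length $p/(8n)$ holds more than $p/2$ confounder values. At least half the entries of each $t_j$ then exceed $p/(16n)$ in absolute value, so $\sum_j\|t_j\|^2\ge cp^2/n$. The result follows because $\gamma_1=0$ and $\bar X_1\to1$ in probability. $\square$

### Proof of Proposition 2

Let $Z_j=(1,X_{1j}-1,\dots,X_{pj}-1)^T$. Centering the predictors does not change $\hat\beta_1$. Put $t_j=(U_j-u)/h$ and $\mu_l(u)=\int_{-u/h}^{(1-u)/h}t^lK(t)\,dt$. For $0\le l\le3$,
$$\max_{u\in\{U_1,\dots,U_n\}}\Big\|\frac1{nh}\sum_jK(t_j)t_j^lZ_jZ_j^T-\mu_l(u)I\Big\|=o_p(1). \tag{20}$$
To see this, fix $u$ and a unit vector. Bernstein's inequality bounds the probability of a deviation $\varepsilon\in(0,1)$ in the quadratic form by $2e^{-c\varepsilon^2nh}$. Take a union bound over a $1/4$-net of size $9^{p+1}$, and over $u=U_i$ after conditioning on $U_i$. The term $j=i$ is uniformly $O_p\{p/(nh)\}$. This proves (20).

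We have $\psi(U_j)=\psi(u)+h\psi'(u)t_j+h^2t_j^2$, and the local fit reproduces the contribution of the first two terms exactly. By (20), uniformly over $u=U_i$,
$$\hat\beta_1(u)=\psi(u)+h^2\Big\{\frac{\mu_2(u)^2-\mu_1(u)\mu_3(u)}{\mu_0(u)\mu_2(u)-\mu_1(u)^2}+o_p(1)\Big\}.$$
For small $h$ the ratio is bounded, and it equals $\mu_2$ except within $O(h)$ of the endpoints. Since $\sum_i\psi(U_i)X_{1i}/\sum_iX_{1i}=1+O_p(n^{-1/2})$, averaging completes the proof. $\square$
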